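# The Exact Minimax Entrywise Error for Edge Probabilities in Degree-Corrected Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Link prediction methods often take an estimated edge probability matrix as input, so the accuracy of its individual entries matters. Existing entrywise guarantees for degree-corrected block models assume separated communities and at least logarithmic degrees, and they give the error only up to constants. We show that the asymptotic minimax error in the entrywise maximum norm is one half of a modulus of continuity with respect to Chernoff information, evaluated at $(1+o(1))\log N$. The result covers directed and undirected graphs whose expected degrees diverge at any speed, and it needs no rank, eigengap or separation condition. A polynomial-time procedure attains this error and gives simultaneous confidence intervals of asymptotically smallest maximal length. For a single entry, we obtain a centered and efficient normal limit without exact community recovery. These results strengthen and correct the degree-corrected case of Theorems 5.7 and 5.8 of Chen, Guo & Ma.

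## 1 Introduction

An observed graph on $N$ nodes is a noisy version of its edge probability matrix $P$. Block models allow much of this noise to be removed, and the resulting estimate can be passed to a link predictor. Chen, Guo & Ma, henceforth CGM, use this idea in a topological neural network. They support it with an entrywise error bound (their Theorem 5.7) and a normal limit (their Theorem 5.8). Both results rely on spectral clustering labeling every node correctly. They assume $N\rho\ge c\log N$, where $\rho$ is the order of the edge probabilities, together with a full-rank block matrix, a constant singular value gap and, for directed graphs, a column gap.

For degree-corrected models, the rate $\log N/N$ stated by CGM cannot be achieved by any estimator when $N\rho\gg\log N$ (Remark 3). Once a missing square root is restored, their argument gives $\sqrt{\rho\log N/N}$. We ask what the best possible error is, including its constant, and whether correct labels are needed to reach it. Our contributions are as follows.

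- We characterize the minimax entrywise error, locally around each model, by one formula (Theorem 5.5). The formula applies for all diverging degrees, whether or not the communities can be recovered.
- We attain this error in polynomial time without knowing the block matrix or the exact number of communities. The procedure covers all $N^2$ entries simultaneously with intervals whose maximal length is optimal.
- We prove an efficient central limit theorem for one entry when $N\rho\Delta^2\to\infty$, where $\Delta$ measures the separation of the communities (Theorem 5.6).
- We compute the constant in two settings (Section 6). In the symmetric two-block model, unknown labels raise the error by a factor of up to $(1+\sqrt2)/2$.

## 2 Related Work

**Estimation of Edge Probabilities.** Minimax rates in Frobenius norm were obtained by Gao et al. (2015) and Klopp et al. (2017). Entrywise bounds have been derived from exact recovery (Su et al., 2019; CGM) and from eigenvector perturbation (Abbe et al., 2020; Tang & Cape, 2025). Tang & Cape allow infinite rank, under eigengap conditions that force at least logarithmic degrees. The closest optimality result we know is that of Jiang & Fan (2024). They bound the errors for the degree and connectivity parameters of mixed membership models from above and below, up to logarithmic factors, under eigenvalue conditions and with superlogarithmic degrees. The models in these two papers are more general than ours, but neither paper identifies a minimax constant.

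**Inference and Community Recovery.** Normal limits for block probabilities appear in Bickel et al. (2013) and Tang et al. (2022), and one-step refinement of spectral estimators in Xie (2024). Pointwise intervals for link probabilities are given by Li et al. (2023) for latent space models and by Aalipur & Kilby (2026) for graphons. Abbe & Sandon (2015) showed that Chernoff information at level $\log N$ decides exact recovery. For degree-corrected models, see Gao et al. (2018), Arts (2026) and Qing (2026). We borrow greedy spectral grouping and leave-one-out refinement from Gao et al. (2017), and concentration after trimming from Le et al. (2017).

**Exact Minimax Constants.** Describing a minimax risk by a modulus of continuity goes back to Donoho & Liu (1991). Exact sup-norm constants in nonparametric regression are due to Korostelev (1993) and Donoho (1994), and Puhalskii & Spokoiny (1998) developed a general large-deviation minimax theory. Estimation by pairwise tests is due to Le Cam and Birgé (see Birgé, 2006). We use these ideas in a setting where the family of distributions available to each node is itself unknown and may be nearly unidentifiable.

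## 3 Degree-Corrected Block Models and the Chernoff Modulus

### 3.1 Models for Directed and Undirected Graphs

In the degree-corrected stochastic co-block model (DCScBM; Rohe et al., 2016), node $i$ has a row cluster $g_i\in[K^y]$, a column cluster $h_i\in[K^z]$ and positive propensities $\theta_i^y,\theta_i^z$. Put
$$P_{ij}=\theta_i^y\theta_j^zB_{g_ih_j},\qquad 1\le i,j\le N.$$
The entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i\ne j$, are independent, and $A_{ii}=0$. In the undirected model (DCSBM; Karrer & Newman, 2011), the row and column parameters coincide, $A$ and $B$ are symmetric, and the entries above the diagonal are independent. Our results hold for both models. Anything defined for rows is defined for columns by transposition.

Let $D_i=\sum_jP_{ij}$ and $E_j=\sum_iP_{ij}$ be the population degrees. The ratio $P_{ij}/(D_iE_j)$ depends only on $(g_i,h_j)$, so we may write
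$$P_{ij}=D_iE_jW_{g_ih_j}.$$
The *profile* of row cluster $k$ is the probability vector $r_k=(E_jW_{kh_j})_{j\le N}$. Row $i$ of $P$ is then $P_i=D_ir_{g_i}$. Put $R_k=r_k/\|r_k\|$ and $\Delta_{kk'}=\|R_k-R_{k'}\|$, where $\|\cdot\|$ is the Euclidean or spectral norm. The *separation* $\Delta$ is the least such distance between two row clusters or two column clusters. If there is no such pair, we set $\Delta=1$.

### 3.2 Node Types and the Modulus

Let $\mathcal D=[d_-,d]$ be a window containing the population degrees, and write
$$\rho=d/N,\qquad L=\log N,\qquad \varepsilon=\min\{1,\sqrt{L/d}\}.$$
A *row type* is a pair $a=(k,x)\in[K^y]\times\mathcal D$, and a *column type* is a pair $b=(l,y)\in[K^z]\times\mathcal D$. Node $i$ has types $a_i=(g_i,D_i)$ and $b_i=(h_i,E_i)$. Define
$$f(a,b)=xyW_{kl},\qquad p_a=(f(a,b_j))_{j\le N},\qquad q_b=(f(a_i,b))_{i\le N}.$$
Thus $P_{ij}=f(a_i,b_j)$, and $p_a$ is the row of edge probabilities that a node of type $a$ would have.

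The Chernoff information between two product Bernoulli laws is
$$\mathrm{Ch}(p,q)=\max_{0\le s\le1}\sum_v\phi_s(p_v,q_v),\qquad \phi_s(u,v)=-\log\{u^{1-s}v^s+(1-u)^{1-s}(1-v)^s\}.$$
The *Chernoff modulus* of $P$ is
$$\omega(\lambda)=\max\big\{|f(a,b)-f(a',b')|:\ \mathrm{Ch}(p_a,p_{a'})\le\lambda,\ \mathrm{Ch}(q_b,q_{b'})\le\lambda\big\}.\tag{1}$$
This is an optimization over four labels and four real numbers.

We measure optimality on a small neighborhood of $P$. Let $\mathcal N(P)$ consist of the matrices $P'_{ij}=f(a_i',b_j')$ obtained by giving new types to at most $2N/L^2$ nodes. For undirected graphs we require $a_i'=b_i'$. Each $P'$ is again a degree-corrected model, and $P\in\mathcal N(P)$.

## 4 Estimation of the Edge Probability Matrix

The procedures use the window $\mathcal D$ and an integer $M\ge2$ that bounds the constants in Assumptions 5.1–5.3 below. Set
$$\kappa=\log\min\{d,L\},\qquad\eta=\kappa^{-1/2},\qquad \mathcal D_t=[(1-t\eta)d_-,(1+t\eta)d].$$
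Let $J=[\rho/(2M),\ \min\{2M\rho,1-1/(2M)\}]$, and let $\Pi$ be coordinatewise projection onto $J$.

For a set $F$ of at most two nodes, form $\tilde A^F$ as follows. First set to zero the rows and columns of $A$ indexed by $F$. Then set to zero all rows and columns whose sum exceeds $48Md$. Let $\tilde R_u$ be row $u$ of the rank-$M$ truncated SVD of $\tilde A^F$, scaled to unit length unless it is zero. For node sets $U,V$ and a matrix $\tilde A$, define
$$\hat r_U=\frac{\mathbf 1_U^\top\tilde A}{\mathbf 1_U^\top\tilde A\mathbf 1},\qquad \hat W_{UV}=\frac{\mathbf 1_U^\top\tilde A\mathbf 1_V}{(\mathbf 1_U^\top\tilde A\mathbf 1)(\mathbf 1^\top\tilde A\mathbf 1_V)}.\tag{2}$$
If a step below is undefined, the output is arbitrary.

### 4.1 Simultaneous Intervals for All Entries

**Grouping.** For each node $i$, compute the $\tilde R_u$ from $\tilde A^{\{i\}}$. As long as some $\tilde R_u$ has at least $N/\kappa$ ungrouped points $\tilde R_v$ within distance $2\kappa/\sqrt d$, make those nodes $v$ a new group. Compute $\hat r_U$ from $\tilde A^{\{i\}}$ for each group $U$.

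**Pairwise Tests.** A *candidate* for row $i$ is a pair $\alpha=(U,x)$, where $U$ is a group and $x\in\mathcal D_1\cap\sqrt d\,\mathbb Z$. Put $\hat p_\alpha=\Pi(x\hat r_U)$, and let $\ell_i(\alpha)$ be the log-likelihood of $(A_{iv})_{v\ne i}$ under $\hat p_\alpha$. The candidate $\alpha$ *survives* if
$$\ell_i(\alpha)>\ell_i(\alpha')\quad\text{for every candidate }\alpha'\text{ with }\mathrm{Ch}(\hat p_\alpha,\hat p_{\alpha'})>\lambda_N:=(1+4\eta)L.\tag{3}$$
Columns are treated in the same way.

**Intervals.** Compute $\hat W_{UV}$ from $\tilde A^\emptyset$. Take the smallest interval containing $xy\hat W_{UV}$ for all survivors $(U,x)$ of row $i$ and $(V,y)$ of column $j$. Widen it by $\mu=\rho\kappa^2/\sqrt d$ at each end. Call the result $\mathrm{CI}_{ij}$ and its midpoint $\hat P_{ij}$.

### 4.2 An Efficient Estimator of One Entry

Fix $i\ne j$, and suppose for this subsection that $K^y,K^z$ are known. Use $\tilde A=\tilde A^{\{i,j\}}$ throughout. Among the points $\tilde R_u$, choose $K^y$ centers that minimize the $k$-means cost. This gives clusters $U_k$, and the columns give clusters $V_l$. Write $\hat r_k=\hat r_{U_k}$ and $\hat W_{kl}=\hat W_{U_kV_l}$.

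With sums over $v\notin\{i,j\}$, let $\tilde x=\sum_vA_{iv}$, and let $\hat k$ minimize $\sum_v(A_{iv}-\tilde x\hat r_k(v))^2$. Put
$$\hat w_v=\frac1{1-\Pi(\tilde x\hat r_{\hat k}(v))},\qquad \hat{\mathcal I}^y=\sum_v\hat w_vA_{iv},\qquad \hat x=\frac{\hat{\mathcal I}^y}{\sum_v\hat w_v\hat r_{\hat k}(v)}.$$
Obtain $\hat l$, $\hat{\mathcal I}^z$ and $\hat y$ from column $j$ in the same way. The estimator and its standard error are
$$\check P_{ij}=\hat x\hat y\hat W_{\hat k\hat l},\qquad \hat\sigma_{ij}=\check P_{ij}\big(1/\hat{\mathcal I}^y+1/\hat{\mathcal I}^z\big)^{1/2}.$$
For fixed $M$, both procedures run in polynomial time.

## 5 Theoretical Guarantees

The integer $M$ is fixed, and every other parameter may vary with $N$. Constants $c,C>0$, including those implied by $\asymp$, depend only on $M$.

**Assumption 5.1.** *Every row cluster and every column cluster has at least $N/M$ nodes.*

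**Assumption 5.2.** *All $D_i$ and $E_j$ lie in $\mathcal D=[d_-,d]$, where $d/M\le d_-\le(1-1/M)d$ and $d\to\infty$.*

**Assumption 5.3.** *For all types $a,b$, we have $\rho/M\le f(a,b)\le\min\{M\rho,1-1/M\}$.*

Assumption 5.1 implies $K^y,K^z\le M$, and Assumption 5.3 implies $\rho\le1$. When $\rho\to0$, all three follow, for suitable $M$ and $\mathcal D$, from the conditions of CGM on cluster sizes, block probabilities and propensities, taken with positive constants. For dense graphs we also keep the probabilities away from one. We drop their rank condition and their two gap conditions, and we weaken $N\rho\ge c\log N$ to $N\rho\to\infty$.

**Lemma 5.4** (Approximate profiles)**.** *Let $P$ satisfy Assumptions 5.1–5.3. Let the data come from any member of $\mathcal N(P)$, and let $r_k$ and $W$ refer to that member. With probability at least $1-CN^{-2}$, the following hold for every node and for both rows and columns. There are at most $\kappa$ groups, each group represents some cluster, and each cluster is represented by some group, in the sense of (7) below. If a row group $U$ represents $k$ and a column group $V$ represents $l$, then*
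$$\|\hat r_U-r_k\|\le\frac{C\kappa}{\sqrt{Nd}},\qquad \Big|\frac{\hat W_{UV}}{W_{kl}}-1\Big|\le\frac{C\kappa}{\sqrt d}.\tag{4}$$

**Remark 1.** This lemma takes the place of strong consistency. A group may mix several clusters, but the resulting relative error $\kappa/\sqrt d$ is $o(\varepsilon)$. This is why no separation is needed.

**Theorem 5.5** (Exact error bound)**.** *Let $P$ satisfy Assumptions 5.1–5.3, and fix $\delta\in(0,1/2)$.*

*(a) Uniformly over $P'\in\mathcal N(P)$, with $\mathbb P_{P'}$-probability tending to one,*
$$P'_{ij}\in\mathrm{CI}_{ij}\quad\text{and}\quad|\mathrm{CI}_{ij}|\le(1+\delta)\,\omega((1+\delta)L)\qquad\text{for all }i,j.$$
*On this event, $\max_{i,j}|\hat P_{ij}-P'_{ij}|\le\frac{1+\delta}2\,\omega((1+\delta)L)$.*

*(b) Every estimator $\tilde P$, even one that is given $P$, satisfies*
$$\sup_{P'\in\mathcal N(P)}\mathbb P_{P'}\Big(\max_{i\ne j}|\tilde P_{ij}-P'_{ij}|\ge\tfrac12\,\omega((1-\delta)L)\Big)\to1.$$

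*(c) For large $N$, $c\rho\varepsilon\le\omega(L/2)\le\omega(2L)\le C\rho\varepsilon$. Hence the minimax rate is $\min\{\rho,\sqrt{\rho\log N/N}\}$.*

**Remark 2.** The minimax error is asymptotic to $\omega(L)/2$ whenever the ratios $\omega((1\pm\delta)L)/\omega(L)$ approach one as $N\to\infty$ and then $\delta\to0$. Otherwise the theorem places it between the values on the two sides of the jump. Applying (b) to midpoints shows that intervals that are all shorter than $\omega((1-\delta)L)$ have worst-case simultaneous coverage tending to zero. So the lengths in (a) are optimal as well. All these statements hold in probability, and we make no almost sure claim.

**Remark 3.** Take one community, $P_{ij}\equiv\rho\le1/2$, $\mathcal D=[d/2,d]$ and $d/L\to\infty$. Every member of $\mathcal N(P)$ satisfies the assumptions of CGM. By (b) and (c), every estimator has error at least $c(L/N)\sqrt{d/L}$ along some sequence of these models. This contradicts their equation (11). The slip is in their equation (9), which bounds the propensity error by $L/d$ instead of $\sqrt{L/d}$. Their statements for models without degree correction are not affected.

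For a row type $a$, let $\mathcal I_a=\sum_vp_a(v)/(1-p_a(v))$, and define $\mathcal I_b$ from $q_b$ for a column type $b$. Both are of order $d$.

**Theorem 5.6** (Efficient asymptotic normality)**.** *Let $P$ satisfy Assumptions 5.1–5.3, and suppose $d\Delta^2\to\infty$. For any sequence of pairs $i\ne j$, put $\sigma_{ij}^2=P_{ij}^2(1/\mathcal I_{a_i}+1/\mathcal I_{b_j})$. Then*
$$\frac{\check P_{ij}-P_{ij}}{\sigma_{ij}}\Rightarrow N(0,1),\qquad \frac{\hat\sigma_{ij}}{\sigma_{ij}}\to1\ \text{ in probability}.$$
*Moreover, $\check P_{ij}$ is asymptotically efficient, in the sense of Hájek and Le Cam, even in the submodel where only $\theta_i^y$ and $\theta_j^z$ are unknown.*

**Remark 4.** If $B/\rho$ is a fixed matrix with no two proportional rows and no two proportional columns, the condition reduces to $d\to\infty$. The limit has no bias term, so $\check P_{ij}\pm z_{1-\alpha/2}\hat\sigma_{ij}$ has asymptotic coverage $1-\alpha$. The correct scale is $\sigma_{ij}\asymp\sqrt d/N$. Equation (12) of CGM would give an error of order $L/N$ in degree-corrected models, which the efficiency bound rules out when $d\gg L^2$.

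## 6 Examples

We say that the minimax error is asymptotic to $e_N$ if two things hold for every $\delta>0$. The error $(1+\delta)e_N$ is attained as in Theorem 5.5(a), and the error $(1-\delta)e_N$ is unavoidable as in Theorem 5.5(b). Assumptions 5.1–5.3 remain in force.

**Corollary 6.1** (Separated communities)**.** *If $d\Delta^2/L\to\infty$, the minimax error is asymptotic to*
$$\sqrt{2L}\ \max_{a,b}f(a,b)\big(\mathcal I_a^{-1/2}+\mathcal I_b^{-1/2}\big).$$
*If also $\rho\to0$, this is asymptotic to $\sqrt{8L/d}\,\max_{a,b}f(a,b)$.*

**Corollary 6.2** (Two weakly separated communities)**.** *Consider an undirected model with $\rho\to0$, $d/L\to\infty$ and $d_-=\xi_0d$ for a fixed $\xi_0$. Suppose that two communities each carry half of $S=\sum_iD_i$, and that*
$$W_{11}=W_{22}=\frac{1+\beta}S,\qquad W_{12}=\frac{1-\beta}S,\qquad\beta=\nu\sqrt{2L/d},$$
*with $\nu\ge0$ fixed. The minimax error is asymptotic to $\Phi(\nu)\,(d^2/S)\sqrt{2L/d}$, where*
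$$\Phi(\nu)=\max\Big\{2,\ \max_{\xi_0\le\xi\le\min\{1,\nu^{-2}\}}\big[\sqrt{\xi-\nu^2\xi^2}+(1+\nu)\xi\big]\Big\}$$
*and an empty inner maximum is ignored. The largest value of $\Phi$ is $\Phi(1/\sqrt2)=1+\sqrt2$. Also, $\Phi(\nu)=2$ for $\nu=0$ and for $\nu\ge(1+\sqrt{10})/4$.*

The value $2$ is the contribution of the degrees alone. The two possible labels of a node of degree $d_-$ have Chernoff information $(\xi_0\nu^2+o(1))L$. So for $(1+\sqrt{10})/4\le\nu<\xi_0^{-1/2}$, the information for such nodes is below the exact recovery level, yet the unknown labels cost nothing to first order.

## 7 Conclusion

The modulus (1) determines the entrywise accuracy available in a degree-corrected block model, and pairwise likelihood tests attain it without recovering the communities. Our results are asymptotic, and the tuning sequences were chosen to keep the proofs short. We have assumed a known degree window, comparable degrees and a bounded number of communities. Removing these three restrictions is left open.

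## A Proofs and Lemmas

Throughout, $N$ is large. We argue for rows, and columns follow by transposition. Section A.5 contains three auxiliary lemmas whose proofs do not use the rest of the appendix.

### A.1 Proof of Lemma 5.4

In this proof $P$ denotes the generating matrix, which has the properties in Lemma A.3(i). In particular, $r_k(j)\asymp1/N$ and $W_{kl}\asymp1/(Nd)$. We use the inequality
$$\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|v\|.\tag{5}$$
Together with $r_k=R_k/\langle R_k,\mathbf 1\rangle$ and $\langle R_k,\mathbf 1\rangle\asymp\sqrt N$, it gives the first relation in
$$\|r_k-r_{k'}\|\asymp\Delta_{kk'}/\sqrt N,\qquad\max_l|W_{kl}-W_{k'l}|\le C\Delta_{kk'}/(Nd).\tag{6}$$
The second follows from the first, because $r_k(j)=E_jW_{kh_j}$ and each column cluster has at least $cN$ nodes.

We say that a set $U$ *represents* $k$ if
$$|U|\ge N/\kappa\qquad\text{and}\qquad\frac1{|U|}\sum_{u\in U}\Delta_{g_uk}\le\frac{6\kappa}{\sqrt d}.\tag{7}$$
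By Lemma A.1, with probability at least $1-CN^{-2}$ we have $\|\tilde A^F-P\|\le C\sqrt d$ for all $|F|\le1$. The rest of the proof is deterministic.

**Groups.** Fix $i$ and write $\tilde A=\tilde A^{\{i\}}$. Since $P$ has rank at most $M$, the truncated SVD differs from $P$ by a matrix of rank at most $2M$ and norm at most $2\|\tilde A-P\|$. Its squared Frobenius error is therefore at most $Cd$. Put $e_u=\|\tilde R_u-R_{g_u}\|$. By (5) and $\|P_u\|^2\asymp N\rho^2$,
$$\sum_ue_u^2\le CN/d.\tag{8}$$

Let $r=\kappa/\sqrt d$, and call $u$ good if $e_u\le r$. At most $CN/\kappa^2<N/\kappa$ nodes are not good, so every group $U$ contains a good node. For any good $u_0\in U$ and any $u\in U$, we have $\Delta_{g_ug_{u_0}}\le e_u+4r+r$. By (8), the average of $e_u$ over $U$ is at most $C\sqrt{\kappa/d}\le r$. Hence $U$ represents $g_{u_0}$.

Each cluster has at least $N/\kappa$ good nodes, and their points are within $2r$ of each other. The algorithm cannot stop while all of them are ungrouped, so each cluster is represented. The groups are disjoint, so there are at most $\kappa$ of them.

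**Estimates.** With $G=\tilde A-P$, we have the identity
$$\hat r_U-r_k=\frac{\mathbf 1_U^\top G-(\mathbf 1_U^\top G\mathbf 1)r_k+\sum_{u\in U}D_u(r_{g_u}-r_k)}{\mathbf 1_U^\top\tilde A\mathbf 1}.\tag{9}$$
Let $U$ represent $k$. The denominator is $\sum_{u\in U}D_u+O(\sqrt{|U|Nd})\asymp|U|d$. The first two terms of the numerator have norm at most $C\sqrt{|U|d}$. By (6) and (7), the third has norm at most $C|U|d\,\kappa/\sqrt{Nd}$. This proves the first bound in (4). So far we have used only $\|\tilde A^{\{i\}}-P\|\le C\sqrt d$.

For $|U|,|V|\ge N/\kappa$, replacing $\tilde A^\emptyset$ by $P$ changes each of the three bilinear forms in $\hat W_{UV}$ by a relative amount at most $C\kappa/\sqrt d$. After this replacement the ratio is
$$\frac{\sum_{u\in U,v\in V}D_uE_vW_{g_uh_v}}{\sum_{u\in U,v\in V}D_uE_v}.\tag{10}$$
The weights are comparable. By (6), (7) and their column versions, (10) equals $W_{kl}(1+O(\kappa/\sqrt d))$. ∎

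### A.2 Proof of Theorem 5.5

**Part (c).** The upper bound follows from Lemma A.3(ii) with $P'=P$, by changing one type at a time. For the lower bound, take $b=b'$, $a=(k,d)$ and $a'=(k,d-c_0d\varepsilon)$ with $c_0\le1/M$. Lemma A.2(i) gives $\mathrm{Ch}(p_a,p_{a'})\le Cc_0^2d\varepsilon^2$, which is at most $L/2$ for small $c_0$. Finally, $|f(a,b)-f(a',b)|\ge c_0\rho\varepsilon/M$.

**Part (a): coverage.** In this step and the next, degrees, profiles and types refer to $P'$, with window $\mathcal D_1$.

Fix $i$. Condition on $\tilde A^{\{i\}}$, which is independent of row $i$, and suppose $\|\tilde A^{\{i\}}-P'\|\le C\sqrt d$. If $U$ represents $k$, then (4) and $xr_k\in J^N$ give
$$\|\hat p_{(U,x)}-xr_k\|\le C\kappa\sqrt\rho.\tag{11}$$
Choose a candidate $\alpha^*=(U^*,x^*)$ such that $U^*$ represents $g_i$ and $|x^*-D_i|\le\sqrt d$. Then $\|\hat p_{\alpha^*}-P'_i\|\le C\kappa\sqrt\rho$. Let $\mathcal E$ be the event that $\alpha^*$ does not survive. Let $\mathbb P$ be the true law of $(A_{iv})_{v\ne i}$, and let $\mathbb Q$ be its law under $\hat p_{\alpha^*}$.

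We first bound $\mathbb Q(\mathcal E)$. By Markov's inequality,
$$\mathbb Q\big(\ell_i(\alpha)\ge\ell_i(\alpha^*)\big)\le C\exp\{-\mathrm{Ch}(\hat p_{\alpha^*},\hat p_\alpha)\},$$
where $C$ accounts for the omitted coordinate $i$. Profiles sum to one, so $\|xr_k-x^*r_{g_i}\|\ge|x-x^*|/\sqrt N$. By (11) and Lemma A.2(i), a candidate within Chernoff information $t$ of $\alpha^*$ therefore has $|x-x^*|\le C(\sqrt t+\kappa)\sqrt d$. There are at most $C\kappa(\sqrt t+\kappa)$ such candidates. Since $\kappa\le\log L$,
$$\mathbb Q(\mathcal E)\le C\sum_{n\ge0}\kappa\big(\sqrt{\lambda_N+n+1}+\kappa\big)e^{-\lambda_N-n}\le Le^{-\lambda_N}.$$

We now change measure. Let $\gamma=1/\eta=\sqrt\kappa$, and let $z_v$ be the likelihood ratio of $\mathbb P$ to $\mathbb Q$ in coordinate $v$. Then $z_v\le C$, $\mathbb E_{\mathbb Q}z_v=1$ and
$$\sum_v\mathbb E_{\mathbb Q}(z_v-1)^2\le C\|\hat p_{\alpha^*}-P_i'\|^2/\rho\le C\kappa^2.$$
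Taylor's formula gives $z_v^\gamma\le1+\gamma(z_v-1)+\gamma^2C^\gamma(z_v-1)^2$. Hence
$$\gamma^{-1}\log\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^\gamma\le C\gamma C^\gamma\kappa^2\le e^{\kappa/2}\le\sqrt L.$$
We have $(1+4\eta)(1-\eta)\ge1+2\eta$ and $\eta L\ge L/\sqrt{\log L}$. Hölder's inequality therefore gives
$$\mathbb P(\mathcal E)\le e^{\sqrt L}\,\mathbb Q(\mathcal E)^{1-\eta}\le Le^{\sqrt L-(1+2\eta)L}\le N^{-1-\eta}.$$

Take a union bound over the $2N$ rows and columns. With probability at least $1-2N^{-\eta}-CN^{-2}$, which tends to one, Lemma 5.4 applies and all the chosen candidates survive. By (4), the candidates chosen for row $i$ and column $j$ satisfy
$$|x^*y^*\hat W_{U^*V^*}-P'_{ij}|\le C\rho\kappa/\sqrt d\le\mu.$$
Thus $P'_{ij}\in\mathrm{CI}_{ij}$ for all $i,j$.

**Part (a): length.** Two survivors $\alpha,\alpha'$ for the same row have $\mathrm{Ch}(\hat p_\alpha,\hat p_{\alpha'})\le\lambda_N$. Otherwise (3) would make each likelihood strictly larger than the other.

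Associate with each survivor $(U,x)$ a type $(k,x)$ such that $U$ represents $k$. By (11) and Lemma A.2(i)–(ii), the associated types satisfy $\mathrm{Ch}(p_a,p_{a'})\le\lambda_N+C\kappa\sqrt L$. The same holds for columns. Also, $|xy\hat W_{UV}-xyW_{kl}|\le\mu$ by (4).

Let $\omega'$ be the modulus of $P'$ with window $\mathcal D_1$. Lemma A.3(iii) gives
$$|\mathrm{CI}_{ij}|\le\omega'(\lambda_N+C\kappa\sqrt L)+4\mu\le\omega((1+\delta)L)+C\eta\rho\varepsilon+4\mu.$$
Finally, $\mu/(\rho\varepsilon)=\kappa^2e^{-\kappa/2}\to0$. By (c), the last two terms are eventually at most $\delta\,\omega((1+\delta)L)$ in total.

**Part (b).** Types now refer to $P$. Let $(a^0,b^0)$ and $(a^1,b^1)$ attain $\omega_*=\omega((1-\delta)L)$. Choose disjoint node sets $S_1,S_2$ of size $m=\lfloor N/L^2\rfloor$, and let $O$ be the set of remaining nodes.

Draw independent fair bits $\zeta_u$ for $u\in S_1\cup S_2$. Give $i\in S_1$ the row type $a^{\zeta_i}$, and give $j\in S_2$ the column type $b^{\zeta_j}$. In the undirected model these are simply the new node types. This defines a prior on $\mathcal N(P)$.

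Put $X_i=(A_{iv})_{v\in O}$ for $i\in S_1$ and $X_j=(A_{vj})_{v\in O}$ for $j\in S_2$. Let $Y$ collect the remaining independent entries. Given the bits, all these objects are independent, and the law of $X_u$ depends only on $\zeta_u$.

*Overlap.* Let $Q_0,Q_1$ be the two possible laws of $X_u$. Their Chernoff information $\chi$ is at most $(1-\delta)L$, since deleting coordinates cannot increase it. We claim that
$$\sum_x\min\{Q_0(x),Q_1(x)\}\ge\tau:=\exp\{-(1-\delta)L-C\sqrt L\}.\tag{12}$$
This is clear if $Q_0=Q_1$. Otherwise we use the classical tilting argument. Put $Z=\log(Q_1/Q_0)$, let $s\in(0,1)$ attain $\chi$, and set $Q_s=e^\chi Q_0^{1-s}Q_1^s$. Optimality of $s$ gives $\mathbb E_{Q_s}Z=0$.

The law $Q_s$ is product Bernoulli, with means between the mean vectors $p,q$ of $Q_0,Q_1$. Hence $\mathrm{Var}_{Q_s}Z\le C\|p-q\|^2/\rho\le CL$, by Lemma A.2(i). Since $\min\{Q_0,Q_1\}\ge e^{-\chi-|Z|}Q_s$, Jensen's inequality proves (12).

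*Erasures.* By (12), we can write $Q_\zeta=\tau Q_*+(1-\tau)Q'_\zeta$ for probability laws $Q_*,Q'_0,Q'_1$. Generate $X_u$ from this mixture, and call $u$ *erased* if $Q_*$ is used. The erasures are independent of each other and of the bits.

Since $m\tau\ge N^{\delta/2}$, with probability tending to one each of $S_1,S_2$ contains at least $n=\lfloor\sqrt L\rfloor$ erased nodes. Let the first ones be $i_1,\dots,i_n$ and $j_1,\dots,j_n$. Condition on the erasure pattern and on all bits other than those of these $2n$ nodes.

The remaining bits are uniform and do not affect the law of the $X_u$. They affect at most $4nm$ entries of $Y$, and by Lemma A.3(ii) they change each mean by at most $C\rho\varepsilon$. The Kullback–Leibler divergence between the laws of $A$ under any two configurations of these bits is thus at most
$$Cnm\rho\varepsilon^2\le CnmL/N\le C/\sqrt L.$$
By Pinsker's inequality, the joint law of $A$ and the $2n$ bits is within $o(1)$ in total variation of a law under which they are independent.

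Under independence, fix $\tilde P$. For each $t$, the inequality $|\tilde P_{i_tj_t}-P'_{i_tj_t}|<\omega_*/2$ fails for at least one of the values $(0,0)$ and $(1,1)$ of $(\zeta_{i_t},\zeta_{j_t})$. So it holds for all $t$ with probability at most $(3/4)^n$. The success probability averaged over the prior therefore tends to zero, which proves (b). ∎

### A.3 Proof of Theorem 5.6

Write $\tilde A=\tilde A^{\{i,j\}}$ and $G=\tilde A-P$. By Lemma A.1, we may work on the event $\|G\|\le C\sqrt d$, on which (8) holds. This event is independent of row $i$ and column $j$.

**Clusters.** Choosing in each true cluster the point with smallest $e_u$ as a center gives $k$-means cost at most $4\sum_ue_u^2$. Let $e_u'$ be the distance from $R_{g_u}$ to the center assigned to $u$ by the algorithm. It follows that $\sum_u(e_u')^2\le CN/d$.

Each $R_k$ therefore has a center within $C/\sqrt d=o(\Delta)$. These centers are distinct, and we number them accordingly. If $u\in U_k$ and $g_u\ne k$, then $e_u'\ge\Delta_{g_uk}/2\ge\Delta/2$. Hence $o(N)$ nodes are misassigned, and
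$$\sum_{u\in U_k}\Delta_{g_uk}\le\frac4\Delta\sum_u(e'_u)^2=o(N/\sqrt d).\tag{13}$$
By (9), $\|\hat r_k-r_k\|\le C/\sqrt{Nd}$.

**Bilinear forms.** Let $s,t$ be deterministic vectors with bounded entries, and let $\hat s,\hat t$ be random with $\|\hat s-s\|+\|\hat t-t\|=o_P(\sqrt N)$. We claim that
$$\hat s^\top G\hat t=o_P(N\sqrt d).\tag{14}$$
The bound on $\|G\|$ lets us replace $\hat s,\hat t$ by $s,t$. The form $s^\top(A-P)t$ has mean $O(d)$ and variance $O(Nd)$. A row or column sum $X$ of $A$ has mean and variance at most $d$, so $\mathbb E[X\mathbf 1\{X>2d\}]\le2\,\mathrm{Var}(X)/d\le2$. Passing from $A$ to $\tilde A$ thus removes $O(N)$ edges in expectation. This proves (14).

Combining (14) with (6), (10) and (13) gives
$$\hat W_{kl}/W_{kl}=1+o_P(d^{-1/2}).\tag{15}$$

**The label of node $i$.** Let $k=g_i$. We have $\tilde x-D_i=O_P(\sqrt d)$, and hence $\|\tilde x\hat r_k-P_i\|=O_P(\sqrt\rho)$. For $k'\ne k$, put $z=\hat r_k-\hat r_{k'}$. This vector is independent of row $i$, vanishes at $i$ and $j$, and satisfies $\|z\|\ge c\Delta/\sqrt N$. The criterion at $k'$ exceeds the criterion at $k$ by
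$$\tilde x\|z\|\,\big\{2\langle A_i-\tilde x\hat r_k,\,z/\|z\|\rangle+\tilde x\|z\|\big\}.$$
The inner product is $O_P(\sqrt\rho)$ by Chebyshev's inequality. With probability tending to one, $\tilde x\|z\|\ge c\sqrt\rho\,\sqrt d\,\Delta$. So $\mathbb P(\hat k=k)\to1$.

**The degree of node $i$.** Put $w_v=1/(1-P_{iv})$ and $w_v(x)=1/(1-\Pi(x\hat r_k(v)))$ for all $v\le N$. On $\{\hat k=k\}$ we have $\hat w=w(\tilde x)$, so $\|\hat w-w\|=O_P(\sqrt\rho)$. Equations (6), (9), (13) and (14) give
$$\langle\hat w,\hat r_k-r_k\rangle=o_P(d^{-1/2}),\qquad\langle\hat w,\hat r_k\rangle=\mathcal I_{a_i}/D_i+o_P(1).$$

Next let $Z(x)=\sum_{v\notin\{i,j\}}(w_v(x)-w_v)(A_{iv}-P_{iv})$, and condition on $\tilde A$. The variable $Z(D_i)$ is centered, with variance $O(1)$. The function $Z$ is Lipschitz, and $|w_v'(x)|\le C\hat r_k(v)$ for almost every $x$. Hence $\mathbb E|Z'(x)|\le C\sqrt\rho\,\|\hat r_k\|\le C/\sqrt d$. Integrating over $|x-D_i|\le d^{3/4}$ shows that $Z(\tilde x)=O_P(d^{1/4})$.

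Put $T^y=\sum_{v\notin\{i,j\}}(A_{iv}-P_{iv})/(1-P_{iv})$. Then
$$(\hat x-D_i)\langle\hat w,\hat r_k\rangle=T^y+Z(\tilde x)-D_i\langle\hat w,\hat r_k-r_k\rangle+O(1)=T^y+o_P(\sqrt d).$$
Define $T^z$ from column $j$ in the same way. Using (15),
$$\frac{\check P_{ij}}{P_{ij}}-1=\frac{T^y}{\mathcal I_{a_i}}+\frac{T^z}{\mathcal I_{b_j}}+o_P(d^{-1/2}).\tag{16}$$
The sums $T^y$ and $T^z$ are independent and have bounded summands. Their variances are $\mathcal I_{a_i}+O(1)$ and $\mathcal I_{b_j}+O(1)$, which diverge. Lindeberg's theorem gives the normal limit. Also, $\hat{\mathcal I}^y=\hat x\langle\hat w,\hat r_k\rangle=(1+o_P(1))\mathcal I_{a_i}$, and likewise for $\hat{\mathcal I}^z$. So $\hat\sigma_{ij}/\sigma_{ij}\to1$ in probability.

**Efficiency.** Multiply $\theta_i^y$ by $1+u$, with $u=s\mathcal I_{a_i}^{-1/2}$, and multiply $\theta_j^z$ by $1+t\mathcal I_{b_j}^{-1/2}$. An entry $X$ of row $i$ with mean $p$, other than $A_{ij}$, contributes
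$$u\,\frac{X-p}{1-p}-\frac{u^2}2\Big(\frac{X-p}{1-p}\Big)^2+O\big(|u|^3(X+p)\big)$$
to the log-likelihood ratio. Column $j$ is similar, and $A_{ij}$ contributes $o(1)$. The log-likelihood ratio is therefore
$$sT^y\mathcal I_{a_i}^{-1/2}+tT^z\mathcal I_{b_j}^{-1/2}-(s^2+t^2)/2+o_P(1).$$
So the submodel is locally asymptotically normal with identity information. The target moves by $P_{ij}(s\mathcal I_{a_i}^{-1/2}+t\mathcal I_{b_j}^{-1/2})+o(\sigma_{ij})$. The convolution and local asymptotic minimax theorems (van der Vaart, 1998, Chapters 8–9) give the variance bound $\sigma_{ij}^2$. By (16) and Le Cam's third lemma, $\check P_{ij}$ is regular and attains this bound. ∎

### A.4 Proofs of Corollaries 6.1 and 6.2

In both cases $\varepsilon=\sqrt{L/d}\to0$. Fix $\gamma\in[1/2,2]$, and consider types $a=(k,x)$ and $a'=(k',x(1+t))$. If they are feasible in $\omega(\gamma L)$, then $\|p_a-p_{a'}\|_\infty=O(\rho\varepsilon)$ and $t=O(\varepsilon)$, by Lemma A.3(ii). For any pair with $\|p_a-p_{a'}\|_\infty=O(\rho\varepsilon)$, Lemma A.2(iv) gives
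$$\mathrm{Ch}(p_a,p_{a'})=\frac18\sum_v\frac{(p_a(v)-p_{a'}(v))^2}{p_a(v)(1-p_a(v))}+o(L).\tag{17}$$
Let $t'$ denote the relative change of degree between the column types.

**Corollary 6.1.** If $k\ne k'$, then (5) and Lemma A.2(i) give $\mathrm{Ch}(p_a,p_{a'})\ge cd\Delta^2>2L$. So feasible pairs have equal labels, and (17) becomes $t^2\mathcal I_a/8+o(L)$. Moreover, $|f(a',b')-f(a,b)|=f(a,b)|t+t'|+O(\rho\varepsilon^2)$. Therefore
$$\omega(\gamma L)\sim\sqrt{8\gamma L}\,\max_{a,b}f(a,b)(\mathcal I_a^{-1/2}+\mathcal I_b^{-1/2}).$$
To attain this value with $t,t'>0$ inside $\mathcal D$, lower the maximizing degrees by $O(d\varepsilon)$ if necessary. This changes the value by a factor $1+o(1)$. Theorem 5.5 now gives the first claim. If $\rho\to0$, then $\mathcal I_{(k,x)}\sim x$, and the maximum is asymptotically attained at $x=y=d$.

**Corollary 6.2.** Here (17) becomes $\frac x8(t^2+4\beta^2\mathbf 1\{k\ne k'\})+o(L)$. Also,
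$$\frac{f(a',b')}{f(a,b)}-1=t+t'\pm2\beta\,\mathbf 1\{\text{exactly one label changes}\}+O(\varepsilon^2),$$
and either sign can be chosen through the initial labels. Changing both labels only tightens the constraints, so we may ignore that case.

Write $x=\xi d$ and $y=\xi'd$. Drop the error terms for the moment, and measure $|f(a',b')-f(a,b)|$ in units of $(d^2/S)\sqrt{8L/d}$. With no label change, the maximum is $2\sqrt\gamma$. With a change of the row label, it is the maximum of
$$\xi\xi'\big(\sqrt{\gamma/\xi-\nu^2}+\nu+\sqrt{\gamma/\xi'}\big),$$
which is attained at $\xi'=1$. A change of the column label is symmetric. The overall maximum is $\sqrt\gamma\,\Phi(\nu/\sqrt\gamma)$.

The function $\Phi$ is continuous. The only point to check is $\nu=\xi_0^{-1/2}$, where the inner maximum disappears, and there its value is $\xi_0+\sqrt{\xi_0}<2$. By monotonicity and continuity in $\gamma$, the dropped terms do not affect the limit, and Theorem 5.5 applies.

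Finally, $\sqrt{\xi-\nu^2\xi^2}+\nu\xi\le\sqrt{2\xi}$ gives $\Phi\le1+\sqrt2$, with equality at $\xi=1$ and $\nu=1/\sqrt2$. Clearly $\Phi(0)=2$. For $\nu>0$, the maximum of the bracket in $\Phi$ over all $\xi\in[0,\nu^{-2}]$ is
$$\frac{1+\nu+\sqrt{\nu^2+(1+\nu)^2}}{2\nu^2}.$$
This decreases in $\nu$ and equals $2$ at $\nu=(1+\sqrt{10})/4$. ∎

### A.5 Auxiliary Lemmas

**Lemma A.1** (Concentration)**.** *If $\max_{i,j}P_{ij}\le2M\rho$ and $|F|\le2$, then $\|\tilde A^F-P\|\le C\sqrt d$ with probability at least $1-2N^{-3}$.*

*Proof.* We use Theorem 2.1 of Le et al. (2017). It concerns a graph on $n$ vertices with independent edges and $d_0=n\max p_{uv}$. For $r\ge1$, the following holds with probability at least $1-n^{-r}$. If the edges incident to any set of at most $10n/d_0$ vertices are down-weighted, and the resulting graph has maximal degree $d'$, then its adjacency matrix is within $Cr^{3/2}(\sqrt{d_0}+\sqrt{d'})$ of the original expectation in spectral norm.

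Apply this with $r=3$ to the graph with the edges at $F$ removed. In the directed case, use the bipartite graph of rows and columns. Then $N\le n\le2N$ and $d_0\le d_*:=4Md$.

Let $s=\lceil n/d_*\rceil$. If $s$ given vertices all have degree above $12d_*$, they meet more than $6sd_*$ edges, while the expected number is at most $sd_*$. By the Chernoff bound and a union bound, such a set exists with probability at most $2^n(e/6)^{6n}\le e^{-n}$. Otherwise at most $n/d_*$ vertices are trimmed, and $d'\le12d_*$.

Finally, removing the diagonal and the rows and columns in $F$ changes $P$ by at most $C\rho\sqrt N\le C\sqrt d$ in norm. ∎

**Lemma A.2** (Chernoff information)**.** *Suppose all vectors below lie in $J^N$.*

*(i) $\mathrm{Ch}(p,q)\asymp\|p-q\|^2/\rho$, and $0\le\phi_s(p_v,q_v)\le C(p_v-q_v)^2/\rho$.*

*(ii) $|\mathrm{Ch}(p',q')-\mathrm{Ch}(p,q)|\le Ce(\|p-q\|+e)/\rho$, where $e=\|p'-p\|+\|q'-q\|$.*

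*(iii) $|\mathrm{Ch}(up,uq)-\mathrm{Ch}(p,q)|\le C|u-1|\,\|p-q\|^2/\rho$ for $|u-1|\le1/2$.*

*(iv) $\mathrm{Ch}(p,q)=\frac18\sum_v\frac{(p_v-q_v)^2}{p_v(1-p_v)}+O\big(\sum_v|p_v-q_v|^3/\rho^2\big)$.*

*Proof.* On $J^2$, the argument of the logarithm in $\phi_s$ lies in $[1/(2M),1]$. Its partial derivatives of order $n\in\{1,2,3\}$ are $O(\rho^{1-n})$, uniformly in $s$. Since $\rho\le1$, the same bounds hold for $\phi_s$. Both $\phi_s$ and its gradient vanish on the diagonal, so Taylor's formula with integral remainder gives
$$\phi_s(u,v)=(u-v)^2H_s(u,v),\qquad0\le H_s\le C/\rho,\qquad\|\nabla H_s\|\le C/\rho^2,$$
with $H_s(u,u)=s(1-s)/(2u(1-u))$.

This yields (iii), (iv) and the upper bounds in (i). The lower bound in (i) follows from $\phi_{1/2}(u,v)\ge(\sqrt u-\sqrt v)^2/2$. For (ii), note that $\|\nabla\phi_s(u,v)\|\le C|u-v|/\rho$. Integrate along the segment from $(p,q)$ to $(p',q')$ and apply the Cauchy–Schwarz inequality. ∎

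**Lemma A.3** (Stability of the modulus)**.** *Let $P$ satisfy Assumptions 5.1–5.3, and let $P'=(f(a_i',b_j'))\in\mathcal N(P)$. Call $(k,x)$ an extended type if $x\in\mathcal D_2$, and extend $f$ and $p_a$ by the same formulas. For large $N$, the following hold.*

*(i) The clusters of $P'$ have at least $N/(2M)$ nodes, and its population degrees lie in $\mathcal D_1$. Its matrix $W'$ satisfies $xyW'_{kl}\in J$ for $x,y\in\mathcal D_1$.*

*(ii) Let $a=(k,x)$ and $a'=(k',x')$ be extended types such that $(f(a,b_j'))_j$ and $(f(a',b_j'))_j$ have Chernoff information at most $2L$. Then $|f(a,b)-f(a',b)|\le C\rho\varepsilon$ for every extended type $b$, and $|x-x'|\le Cd\varepsilon$.*

*(iii) The modulus $\omega'$ of $P'$ with window $\mathcal D_1$ satisfies $\omega'(\lambda)\le\omega(\lambda+C\eta L)+C\eta\rho\varepsilon$ for $\lambda\le2L$.*

*Proof.* By Assumption 5.3, a value of $f$ multiplied by $1+O(\eta)$ lies in $J$. This covers all the probabilities used below.

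(i) The cluster sizes change by at most $2N/L^2$. A row of $P'$ that was given the type $(k,x)$ has sum $xs_k$, where $s_k=1+O(L^{-2})$ depends only on $k$. Likewise, a column of type $(l,y)$ has sum $yt_l$ with $t_l=1+O(L^{-2})$. Thus $W'_{kl}=W_{kl}/(s_kt_l)$, and (i) follows from $L^{-2}=o(\eta)$.

(ii) By Lemma A.2(i) and the trivial bound,
$$\sum_j\big(f(a,b_j')-f(a',b_j')\big)^2\le C\min\{\rho L,N\rho^2\}=CN\rho^2\varepsilon^2.$$
Each column cluster contributes at least $cN$ terms, so $d\,|xW_{kl}-x'W_{k'l}|\le C\rho\varepsilon$ for every $l$. This is the first claim. Summing the coordinates of $p_a-p_{a'}$ gives the second.

(iii) Dividing degrees by $s_k$ and $t_l$ turns types of $P'$ with window $\mathcal D_1$ into extended types of $P$, and it preserves edge probabilities. Let $(a,b)$ and $(a',b')$ arise in this way from a pair that is feasible in $\omega'(\lambda)$. By (ii) and Lemma A.2(i), restoring the changed coordinates gives
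$$\mathrm{Ch}(p_a,p_{a'})\le\lambda+C(N/L^2)\rho\varepsilon^2\le\lambda+C/L.$$

Let $\psi$ be the increasing affine bijection from $\mathcal D_2$ to $\mathcal D$. Its slope is $1+O(\eta)$ and its intercept is $O(\eta d)$. By (ii), the factors $u=\psi(x)/x$ and $u'=\psi(x')/x'$ satisfy
$$|u-1|\le C\eta,\qquad|u-u'|\le C\eta\varepsilon.$$
Apply Lemma A.2(iii) and then Lemma A.2(ii), using $\|p_a-p_{a'}\|\le C\sqrt N\rho\varepsilon$ and $N\rho\varepsilon^2\le L$. This gives $\mathrm{Ch}(up_a,u'p_{a'})\le\lambda+C\eta L$. Treat the columns in the same way, with factors $v,v'$.

The rescaled types have degrees in $\mathcal D$ and are feasible in $\omega(\lambda+C\eta L)$. Write $f=f(a,b)$ and $f'=f(a',b')$, so that $|f-f'|\le C\rho\varepsilon$ by (ii). Then
$$uvf-u'v'f'=uv(f-f')+(uv-u'v')f'=f-f'+O(\eta\rho\varepsilon),$$
which proves (iii). ∎
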